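# Active Learning with Drifting Data: Optimal Regret and Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stream-based active learning when the instance distribution changes from round to round within an unknown family with polynomial covering numbers, and the labels satisfy Tsybakov's noise condition. Yang (2011) introduced this problem and proved upper and lower bounds that differ by polynomial factors, both for excess mistakes and for label queries. We close both gaps and determine the whole trade-off between mistakes and queries. Our bounds are tight up to logarithms, factors of the VC dimension and, for queries, one factor of the disagreement coefficient. The algorithm treats the earlier part of the stream as logged data. Following an idea of Yan, Chaudhuri and Javidi (2018), it pools the coverage of all earlier distributions and spends extra labels only where this coverage falls short.

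## 1 Introduction

We consider classifying a stream whose distribution drifts. In each of $T$ rounds, the learner sees an instance, predicts its label, and may then pay to see that label. The relation between instances and labels stays fixed, but every instance may come from a different distribution. The goal is to make few more mistakes than the best classifier while buying few labels.

For example, a diagnostic model may serve clinics whose patients differ and whose share of the traffic changes over time. The learner is not told which population produced an instance. Populations may alternate, disappear, and return.

Yang (2011) modeled this by letting the distributions move arbitrarily within an unknown family that can be covered by $O(\epsilon^{-m})$ total variation balls of radius $\epsilon$. Under Tsybakov noise with exponent $\alpha$, she bounded the excess mistakes and the queries of a disagreement-based algorithm by
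$$\tilde O\Big(T^{1-\frac{1+\alpha}{(2+\alpha)(m+1)}}\Big)\quad\text{and}\quad \tilde O\Big(\theta\,T^{1-\frac{\alpha}{(2+\alpha)(m+1)}}\Big),$$
where $\theta$ is the disagreement coefficient. Her lower bounds for this noise condition have the smaller denominator $2+\alpha+m\alpha$ in place of $(2+\alpha)(m+1)$. To our knowledge, the correct exponents have remained unknown.

The difficulty is that the past represents the present unevenly. Some regions have been seen many times, and their noisy labels can drown out the evidence from the rest. Others are new, and require labels at a much higher rate. Yan, Chaudhuri and Javidi (2018) met a similar imbalance in active learning with logged data. They added up the coverage provided by all data sources, and requested labels only where the log was deficient. Their setting has one fixed population and a known logging policy.

Can this idea be used when the log is the learner's own past and its coverage is unknown? We show that it can. We pool the past at several resolutions, detect deficient coverage through classifiers that the past cannot distinguish, and retire labels from regions that have supplied many of them without settling anything.

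The resulting algorithm has regret
$$\tilde O\Big(T^{\max\left\{\frac{1+m\alpha}{2+\alpha+m\alpha},\ \frac{m}{m+1}\right\}}\Big)$$
for every VC class. More generally, for any target $\rho T$ at or above this level, it attains regret $\tilde O(\rho T)$ with
$$\tilde O\Big(\theta\rho^{-\frac{2+m\alpha}{1+\alpha}}+\rho^{-m}\Big)$$
queries. We prove that all of these exponents are optimal.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{-1,+1\}$ with VC dimension $d$, where $1\le d<\infty$. We take $\mathcal H$ countable to avoid questions of measurability.

A sequence $D_1,\dots,D_T$, with $T\ge2$, is fixed in advance from a family $\mathbb D$ of distributions on $\mathcal X$. The pairs $(X_t,Y_t)$ are independent, with $X_t\sim D_t$, $Y_t\in\{-1,+1\}$ and $\mathbb E[Y_t\mid X_t=x]=\eta(x)$. In round $t$ the learner observes $X_t$, predicts $\hat Y_t$, and then decides whether to query $Y_t$.

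**Assumption 1 (drift).** There are $N\in[1,T]$ and $m\ge0$ such that, for every $\epsilon\in(0,1]$, $\mathbb D$ can be partitioned into at most $N\epsilon^{-m}$ cells of total variation diameter at most $\epsilon$.

**Assumption 2 (noise).** Some $h^\star\in\mathcal H$ satisfies $h^\star(x)\eta(x)=|\eta(x)|$ for all $x$. There are $c_0\ge1$ and $\alpha>0$ such that $D(|\eta|\le u)\le c_0u^\alpha$ for all $u>0$ and $D\in\mathbb D$.

The learner knows $\mathcal H,T,N,m$ and $\alpha$. It knows neither $\mathbb D$ nor the sequence chosen from it. We measure the expected number of queries $Q_T$ and the regret
$$R_T=\mathbb E\sum_{t=1}^T\big(\mathbf 1\{\hat Y_t\ne Y_t\}-\mathbf 1\{h^\star(X_t)\ne Y_t\}\big)=\mathbb E\sum_{t=1}^T|\eta(X_t)|\,\mathbf 1\{\hat Y_t\ne h^\star(X_t)\}.$$

### 2.2 Background on Disagreement-Based Active Learning

A disagreement-based learner keeps a candidate set $V\subseteq\mathcal H$ that is likely to contain $h^\star$. It queries only in $\mathrm{DIS}(V)$, the set of points on which two candidates differ (Cohn et al., 1994; Balcan et al., 2009). Let $B_D(r)=\{h\in\mathcal H:D(h\ne h^\star)\le r\}$. The disagreement coefficient (Hanneke, 2007) of the family is
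$$\theta(r_0)=\max\Big\{1,\ \sup_{D\in\mathbb D}\ \sup_{r\ge r_0}\frac{D(\mathrm{DIS}(B_D(r)))}{r}\Big\}.$$

### 2.3 Background on Pooled Coverage

Suppose two samples of sizes $n_0,n_1$ are labeled with probabilities $Q_0(x),Q_1(x)$. Yan et al. (2018) bound the error of the pooled estimator through the total coverage $n_0Q_0(x)+n_1Q_1(x)$. Their *debiasing* strategy skips queries wherever the first term already reaches the required level.

Here the sources are the past rounds. For $I\subseteq\{1,\dots,T\}$, define the pooled coverage
$$\mu_I=\sum_{s\in I}D_s,\qquad \mu_\tau=\mu_{\{1,\dots,\tau\}}.$$

**Additional Notations.** Let $M=(T+1)^d$. By Sauer's lemma, $\mathcal H$ has at most $M$ labelings of any $T$ points. Let $\Lambda=(d+1)\ln(2T)$, so that $\Lambda\ge1$ and $2TM\le e^\Lambda$. We write $\mathrm{clip}(a)$ for the point of $[-1,1]$ nearest to $a$. The symbol $\lesssim$ hides factors depending only on $c_0,m,\alpha$, and $\tilde O$ also hides powers of $d$ and $\log T$.

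## 3 Algorithm

### 3.1 Main Ideas

#### Key Idea 1: The Past as Logged Data

Two classifiers that agree on $X_1,\dots,X_\tau$ differ on a set of $\mu_\tau$-measure $O(\Lambda)$. They therefore rarely differ on the part of a later distribution that $\mu_\tau$ covers. As a result, a prediction rule that is matched to $h^\star$ at about $N\epsilon^{-m}$ suitable times differs from $h^\star$ in about $\epsilon T$ rounds.

We use such rules as experts at resolutions $\epsilon_0>\epsilon_1>\cdots$. The coarsest level makes a prediction, and each finer level learns a correction to the preceding one. Finer levels have more experts, but their corrections affect fewer rounds.

#### Key Idea 2: Debiasing with Unknown Coverage

When $m>1$, fine corrections require a higher query probability than coarse ones. Using that probability everywhere is wasteful, so we want to raise it only where the log is deficient.

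Although $\mu_\tau$ is unknown, we can require every correction to be the difference of two classifiers that agree on the log. If a substantial fraction of these corrections is nonzero at $X_t$, then $X_t$ is probably under-covered, and we raise the query probability. Otherwise we save the label and credit each correction as if it were right.

#### Key Idea 3: Retiring Over-Represented Labels

A candidate may differ from $h^\star$ on both a frequent, noisy region and a rare, informative one. The first region can hide the evidence from the second. We therefore test candidates on blocks of a fixed size. Each test either eliminates candidates or retires the whole block from further testing.

Labels that are not retired get reused, possibly very often. We randomize the tests so that a label influences an outcome only in proportion to its chance of being retired. This keeps the reused labels nearly unbiased.

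### 3.2 Details of the Algorithm

**Levels.** The input is a target per-round regret $\rho\in[\rho_T,1]$, where
$$\rho_T=\max\Big\{(N/T)^{\frac{1+\alpha}{2+\alpha+m\alpha}},\ (N/T)^{\frac1{m+1}}\Big\}.$$
For $j\ge0$, set
$$\gamma_j=2^j\rho^{\frac1{1+\alpha}},\quad \epsilon_j=\frac{\rho}{\gamma_j},\quad K_j=N\epsilon_j^{-m},\quad p_j=\frac{K_j}{2\gamma_j\rho T},\quad \beta_j=\frac{\gamma_jp_j}{20}.$$
The levels are $j=0,\dots,J$, where $J$ is the largest index with $\gamma_J\le1$. Let $\ell_j=\lceil T/K_j\rceil$, and let $\tau_j(t)$ be the largest multiple of $\ell_j$ that is smaller than $t$.

**Experts.** After seeing $X_1,\dots,X_\tau$, a fixed rule lists classifiers $h_{\tau,1},\dots,h_{\tau,M}\in\mathcal H$ that realize every labeling of these points by $\mathcal H$. Repetitions are allowed.

A *script* $f$ of level $j$ consists of:

- a subset of $\{0,\dots,T-1\}$ of *refresh times*, which contains $0$ and has size at most $k_j=\lceil2^{m+3}K_j\log_2(2T)\rceil$;
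- an index $i(\tau)\le M$ for each refresh time $\tau$.

In round $t$ the script uses the classifier $f_t=h_{\tau,i(\tau)}$, where $\tau$ is its last refresh time smaller than $t$.

The expert set $\mathcal E_0$ consists of the scripts of level $0$, with advice $g_t=f_t(X_t)$. For $j\ge1$, $\mathcal E_j$ consists of the pairs $g=(f,f')$ of scripts of levels $j$ and $j-1$, with advice
$$g_t=\begin{cases}f_t(X_t)-f'_t(X_t)&\text{if } f_t \text{ and } f'_t\text{ agree on }X_1,\dots,X_{\tau_j(t)},\\0&\text{otherwise.}\end{cases}$$
Each level keeps weights on its experts, initially equal. We write $\langle\cdot\rangle_{t,j}$ for the weighted average over $\mathcal E_j$ at the start of round $t$.

**Tests.** Set
$$L=\lceil320\Lambda^2/\gamma_0^2\rceil,\qquad b=\gamma_0L,\qquad \kappa=2\Lambda/b,\qquad \pi(G)=\frac1{1+e^{\kappa(G-2b)}}.$$

**Algorithm 1: Active learning with drifting data**

Start with $V=\mathcal H$ and an empty pool $S$. For $t=1,\dots,T$:

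1. Observe $X_t$ and draw $U_t$ uniformly from $[0,1]$.
2. If $X_t\notin\mathrm{DIS}(V)$, predict the common label of $V$ (or $+1$ if $V$ is empty) and end the round. Otherwise, call the round *active* and continue.
3. Let $a_t=\sum_{j=0}^J\langle g_t\rangle_{t,j}$. Using a fresh coin, predict $\hat Y_t\in\{-1,+1\}$ with mean $\mathrm{clip}(a_t)$.
4. For $1\le j\le J$, let $u_{t,j}=\langle\mathbf 1\{g_t\ne0\}\rangle_{t,j}$. Set
$$q_t=\max\big(\{p_0\}\cup\{p_j:1\le j\le J,\ u_{t,j}\ge\gamma_j\}\big).$$
5. If $U_t>1-q_t$, query $Y_t$ and set $\hat\psi_t=Y_t\mathbf 1\{Y_ta_t<1\}/q_t$. Otherwise set $\hat\psi_t=0$.
6. Multiply the weight of each $g\in\mathcal E_j$ by $\exp(\beta_jr_{t,j}(g))$, where
$$r_{t,j}(g)=\begin{cases}\hat\psi_tg_t&j=0,\\ \hat\psi_tg_t-\gamma_j\mathbf 1\{g_t\ne0\}&j\ge1,\ q_t\ge p_j,\\ 2\cdot\mathbf 1\{g_t\ne0\}&j\ge1,\ q_t<p_j.\end{cases}$$
7. If $U_t<p_0$, query $Y_t$ and add $t$ to $S$.
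8. Call $B\subseteq S$ *testable* if $|B|=L$ and some $h\in V$ has $h(X_s)=-\hat Y_s$ for all $s\in B$. While a testable block exists, take the lexicographically first one and compute $G=\sum_{s\in B}Y_s\hat Y_s$.
   - With probability $\pi(G)$, *retire* $B$ by removing it from $S$.
   - Otherwise, *eliminate* from $V$ every $h$ with $h(X_s)=-\hat Y_s$ for all $s\in B$.

We call rounds with $U_t<p_0$ *audit rounds*, whether or not they are active. Every $p_j$ is at most $1/2$ (Fact 5), so step 5 never uses the label of an audit round.

## 4 Analysis

### 4.1 Regret

The regret bound holds for every VC class and does not involve the disagreement coefficient.

**Theorem 1.** Under Assumptions 1 and 2, for every $\rho\in[\rho_T,1]$, Algorithm 1 satisfies
$$R_T\lesssim d\,\rho T\log^3T.$$

### 4.2 Label Complexity

**Theorem 2.** Under the same conditions, with $\theta=\theta(\rho^{\alpha/(1+\alpha)})$, Algorithm 1 satisfies
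$$Q_T\lesssim d^2N\Big(\theta\rho^{-\frac{2+m\alpha}{1+\alpha}}+\rho^{-m}\Big)\log^4T.$$

The next theorem shows that neither the range of $\rho$ nor the exponents can be improved. It applies to every class of infinite Littlestone dimension, including thresholds and halfspaces. Its proof follows Yang's construction, with the parameters varied to trace the whole trade-off.

**Theorem 3.** Let $\mathcal H$ have infinite Littlestone dimension, and let $0<\rho\le2^{-\alpha}/18$. Suppose a learner has $R_T\le\rho T$ and $Q_T\le Q$ on every problem that satisfies Assumptions 1 and 2 and has $\theta(r)\le2$ for all $r>0$. Then, for some $c>0$ depending only on $m$ and $\alpha$,
$$\rho\ge c\rho_T\qquad\text{and}\qquad Q\ge cN\Big(\rho^{-\frac{2+m\alpha}{1+\alpha}}+\rho^{-m}\Big).$$

### 4.3 Remarks

Treat $N,d,\theta$ as constants and take $\rho=\rho_T$. The exponents of $T$ are as follows.

| | Regret | Queries |
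|---|---|---|
| Upper bound of Yang (2011) | $1-\frac{1+\alpha}{(2+\alpha)(m+1)}$ | $1-\frac{\alpha}{(2+\alpha)(m+1)}$ |
| Optimal, $m\le1$ | $\frac{1+m\alpha}{2+\alpha+m\alpha}$ | $\frac{2+m\alpha}{2+\alpha+m\alpha}$ |
| Optimal, $1\le m\le2$ | $\frac m{m+1}$ | $\frac{2+m\alpha}{(1+\alpha)(m+1)}$ |
| Optimal, $m\ge2$ | $\frac m{m+1}$ | $\frac m{m+1}$ |

Both exponents improve strictly on the first row for every $m>0$. For example, at $m=\alpha=1$ the regret falls from $T^{2/3}$ to $T^{1/2}$, and the queries fall from $T^{5/6}$ to $T^{3/4}$.

For $m\le1$, Yang's lower bounds under Tsybakov noise are attained simultaneously. For $m>1$, her noiseless lower bound $T^{m/(m+1)}$ is the larger regret bound, and it is attained in spite of the noise. Her query bound under noise presupposes a smaller regret, so it does not apply in that range. For $m\ge2$, noise affects neither exponent.

The case $m=0$ describes $N$ hidden populations interleaved in an arbitrary order. There, regret $\tilde O(\rho T)$ costs $\tilde O(\theta N\rho^{-2/(1+\alpha)})$ labels, with no knowledge of which population produced which instance.

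## 5 Related Work

The closest work is Yang (2011). We quote her bounds in our notation, and none of our proofs relies on them. Pooling coverage and querying according to its deficit come from Yan et al. (2018), who build on the balance heuristic of Veach and Guibas (1995).

Other work on selective sampling makes different assumptions. Hanneke and Yang (2021) and Huang et al. (2022) study a fixed distribution, and Hanneke et al. (2015) let the target drift. Chen et al. (2021) study regression with hidden domains. Castro et al. (2023) consider finitely many experts. Sekhari et al. (2023) allow adversarial instances, but require a correct regression model with small online regret and eluder dimension. We place no model on $\eta$ beyond Assumption 2.

When all labels are observed, Wu et al. (2023) obtain regret $\tilde O(\sqrt{NT})$ for $N$ distributions. Blanchard (2025) obtains $\tilde O(\sqrt{T/\sigma})$ when the distributions are dominated by an unknown measure of mass $1/\sigma$. His theorem gives $\tilde O(\sqrt T)$ here when $m<1$, and truncating the dominating measure suggests the rate $T^{m/(m+1)}$ when $m>1$. Theorem 1 is polynomially below $\sqrt T$ for every $m<1$, and neither of these works addresses label complexity.

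Several of our tools have precedents.

- Comparing classifiers that agree on the past, at several time scales, is central to Blanchard's algorithm.
- Scripts resemble the experts of Ben-David et al. (2009). Summing corrections is the chaining method of Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015).
- Step 5 is label-efficient prediction (Cesa-Bianchi et al., 2005). The optimistic credit in step 6 is related to implicit exploration (Kocák et al., 2014).
- Setting aside regions where surviving candidates disagree is the principle behind Hanneke's (2025) algorithm for i.i.d. data.
- Our analysis of label reuse adapts individual charging from differential privacy (Gupta et al., 2010; Kaplan et al., 2021), the link between privacy and generalization (Dwork et al., 2015), and exchangeable pairs (Chatterjee, 2007).

## 6 Conclusion and Future Work

We have determined the optimal exponents for regret and label complexity in active learning with a drifting distribution under Tsybakov noise. The algorithm treats the past as a log and directs extra queries to what that log covers poorly.

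Three questions remain. First, we have not optimized the dependence on $d$ and $\theta$. Second, the algorithm is given $N$, $m$ and $\alpha$, and it would be useful to adapt to them. Finally, it maintains exponentially many experts, so an efficient version would require further ideas.

## A Preliminaries

### A.1 Summary of Key Notations

$V_t$ is the candidate set at the start of round $t$. The set of active rounds is $\mathcal A$, and $\Delta$ is the set of all indices that are ever retired. The regret on active rounds is
$$R_{\mathcal A}=\mathbb E\sum_{t\in\mathcal A}|\eta(X_t)|\,\mathbf 1\{\hat Y_t\ne h^\star(X_t)\}.$$

We write $\mathbb E_t$ for expectation given $X_t$ and everything before round $t$. The quantities $u_{t,j}$ are defined by the same formula in inactive rounds, where the weights do not change.

For a measure $\xi$, $\|\xi\|$ is its total mass. Thus the total variation distance between $D$ and $D'$ is $\|(D-D')_+\|$. Given a partition of $\mathbb D$, round $t$ belongs to the cell containing $D_t$.

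### A.2 Elementary Facts

**Fact 4.** Let $\mathcal E$ be finite, let $\beta>0$, and let $r_t:\mathcal E\to\mathbb R$ satisfy $\beta r_t\le1$. Let $\langle\cdot\rangle_t$ be the average with weights $\exp(\beta\sum_{s<t}r_s)$. Then for every $g\in\mathcal E$,
$$\sum_tr_t(g)\le\frac{\ln|\mathcal E|}{\beta}+\sum_t\big(\langle r_t\rangle_t+\beta\langle r_t^2\rangle_t\big).$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the logarithm of the total weight grows by at most $\beta\langle r_t\rangle_t+\beta^2\langle r_t^2\rangle_t$ in step $t$. It starts at $\ln|\mathcal E|$ and ends at no less than $\beta\sum_tr_t(g)$. ∎

**Fact 5.** The following hold for $0\le j\le J$.

(a) $p_j\le1/2$. If $m\le1$, then $p_j\le p_0$.

(b) $1\le K_j\le\rho T$, $\epsilon_0=\gamma_0^\alpha$, $\epsilon_J<2\rho$, and $J\le\log_2T$.

(c) $K_0/\gamma_0^2=N\rho^{-\frac{2+m\alpha}{1+\alpha}}$, and $K_j/\gamma_j^2\le\max\{K_0/\gamma_0^2,\ N\rho^{-m}\}$.

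(d) $\ln|\mathcal E_j|/\beta_j\lesssim\Lambda\rho T\log T$.

*Proof.* We have $2p_j=(N/T)\gamma_j^{m-1}\rho^{-m-1}$. For $m\le1$ this is largest at $j=0$, where it equals $(N/T)\rho^{-(2+\alpha+m\alpha)/(1+\alpha)}\le1$. For $m>1$ it is at most $(N/T)\rho^{-m-1}\le1$. This proves (a).

Part (a) gives $1\le K_j\le\gamma_j\rho T\le\rho T$, and hence $\gamma_0\ge\rho\ge1/T$. Together with $\gamma_J>1/2$ and the definitions, this proves (b).

Part (c) follows from $K_j/\gamma_j^2=N\rho^{-m}\gamma_j^{m-2}$ and $\gamma_0\le\gamma_j\le1$.

There are at most $(TM)^{k_j}$ scripts of level $j$, so $\ln|\mathcal E_j|\le2k_j\Lambda$. Since $1/\beta_j=40\rho T/K_j$, part (d) follows. ∎

## B Deviation Bounds

The first bound is the usual relative deviation inequality for VC classes, written for pooled distributions.

**Lemma 6.** Fix $I\subseteq\{1,\dots,T\}$. With probability at least $1-T^{-4}$, all $h,h'\in\mathcal H$ satisfy
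$$\mu_I(h\ne h')\le8\,|\{s\in I:h(X_s)\ne h'(X_s)\}|+16\Lambda.$$

*Proof.* For $E=\{h\ne h'\}$, let $n(E)$ be the count on the right. Let $n'(E)$ be the same count for an independent copy $(X'_s)_{s\in I}$.

Suppose the first sample has a violating set $E$. Then $\mu_I(E)>16$, so Chebyshev's inequality gives $n'(E)\ge\mu_I(E)/2$ with conditional probability at least $1/2$. In that case $n'(E)-4n(E)>8\Lambda$.

Now fix both samples and swap each pair $(X_s,X'_s)$ independently with probability $1/2$. For a fixed $E$, each pair contributes to $\mathbb E\exp((n'(E)-4n(E))/2)$ one of the factors $1$, $e^{-3/2}$ or $(e^{1/2}+e^{-2})/2$. All three are at most $1$. Hence $n'(E)-4n(E)>8\Lambda$ has probability at most $e^{-4\Lambda}$.

The sets $E$ have at most $(2T+1)^{2d}\le(2T)^{4d}$ traces on the two samples. The probability of a violation is therefore at most $2(2T)^{4d}e^{-4\Lambda}\le T^{-4}$. ∎

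We next control the reused labels. Each elimination removes from $V$ at least one labeling of $X_1,\dots,X_T$, and each retirement removes at least one index for good. So there are at most $M+T\le e^\Lambda$ tests. For a test on block $B$, let $\bar G=\sum_{s\in B}\eta(X_s)\hat Y_s$.

**Lemma 7.** With probability at least $1-2e^{-2\Lambda}$, every test has $|G-\bar G|<b$.

*Proof.* We may assume $L\le T$, since otherwise there are no tests. Note that $320\le b\le L$ and $\kappa\le1/2$.

Condition on all instances, all $U_t$, all prediction coins, and all labels of non-audit rounds. The audit labels $y=(y_s)$ remain independent, with means $\eta_s=\eta(X_s)$. The algorithm uses them only to set the probabilities of test outcomes. Its predictions, candidate sets and blocks are therefore deterministic functions of the preceding outcomes.

Fix a test number $i$ and a sign $\sigma$. Let $\omega$ range over the sequences of $i-1$ outcomes after which an $i$-th test takes place. Let $B_\omega$ be the block of that test, and let $P(\omega\mid y)$ be the probability of $\omega$. Define
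$$W_\omega(y)=\sigma\sum_{s\in B_\omega}\hat Y_s(y_s-\eta_s),\qquad F(W)=e^{4\kappa\min\{W,b\}},\qquad \phi_\omega(y)=P(\omega\mid y)F(W_\omega(y)).$$
Since $\kappa b=2\Lambda$, we have $F\le e^{8\Lambda}$. Below, probabilities and expectations involving $W=W_\omega(y)$ are restricted to the event that test $i$ takes place.

*Step 1: surviving labels have faced little risk of retirement.* Let $\chi_s$ be the sum of $\pi(G)$ over the earlier tests whose block contains $s$. Given $y$, the process $\mathbf 1\{s\text{ is not yet retired}\}e^{\chi_s}$ is a supermartingale along the tests, because $(1-\pi)e^\pi\le1$. By Markov's inequality,
$$\Pr(s\in B_\omega,\ \chi_s>8\Lambda)\le e^{-8\Lambda}.\tag{1}$$

*Step 2: the influence of one label.* Let $s\in B_\omega$, and let $y'$ differ from $y$ at most in coordinate $s$. Tests not containing $s$ have the same outcome probabilities under $y$ and $y'$.

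Every earlier test containing $s$ ended in elimination, since $s$ is still in the pool. Its statistics $G$ and $G'$ under the two label vectors differ by at most $2$. Hence
$$\frac{1-\pi(G)}{1-\pi(G')}=1-\pi(G)+\pi(G)e^{\kappa(G-G')}\le1+4\kappa\pi(G).$$
Also, $\ln F(W_\omega)$ changes by at most $8\kappa$. It follows that $\phi_\omega(y')\ge\phi_\omega(y)e^{-8\kappa-4\kappa\chi_s}$, where $\chi_s$ is computed under $y$. Thus
$$(\phi_\omega(y)-\phi_\omega(y'))_+\le\phi_\omega(y)\min\{1,\ 8\kappa+4\kappa\chi_s\}.\tag{2}$$

*Step 3: concentration.* Let $y'$ be obtained by resampling coordinate $s$. By exchangeability,
$$\big|\mathbb E[(y_s-\eta_s)\phi_\omega(y)]\big|=\tfrac12\big|\mathbb E[(y_s-y'_s)(\phi_\omega(y)-\phi_\omega(y'))]\big|\le2\,\mathbb E(\phi_\omega(y)-\phi_\omega(y'))_+.$$
Sum this over $\omega$ and $s\in B_\omega$, and apply (2). When $\chi_s\le8\Lambda$, the minimum in (2) is at most $40\kappa\Lambda$. When $\chi_s>8\Lambda$, use (1) and $F\le e^{8\Lambda}$. We obtain
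$$\mathbb E[WF(W)]\le80L\kappa\Lambda\,\mathbb E[F(W)]+2T.$$
By the choice of $L$, $80L\kappa\Lambda=160\Lambda^2/\gamma_0\le b/2$. Hence $\mathbb E[(W-b/2)F(W)]\le2T$.

The integrand is at least $-3Te^{4\Lambda}$ when $W\le b/2$, because $|W|\le2T$. It is nonnegative when $W>b/2$, and at least $(b/2)e^{8\Lambda}$ when $W\ge b$. Therefore
$$\Pr(W\ge b)\le\frac2b\,(2T+3Te^{4\Lambda})\,e^{-8\Lambda}\le e^{-3\Lambda}.$$
A union bound over $i\le e^\Lambda$ and both signs completes the proof. ∎

## C Technical Lemmas

We first show that the tests keep $h^\star$ and retire few labels.

**Lemma 8.** There is an event $\mathcal G$ of probability at least $1-T^{-2}$ on which $h^\star\in V_t$ for all $t$. Moreover,
$$\mathbb E\big[|\Delta|\,\mathbf 1_{\mathcal G}\big]\lesssim p_0\big(\epsilon_0T+R_{\mathcal A}/\gamma_0\big).$$

*Proof.* Call a test outcome *exceptional* if it is an elimination with $G\le b$ or a retirement with $G\ge3b$. Each test has an exceptional outcome with conditional probability at most $e^{-\kappa b}=e^{-2\Lambda}$. Let $\mathcal G$ be the event that no outcome is exceptional and the conclusion of Lemma 7 holds. It fails with probability at most $e^{-\Lambda}+2e^{-2\Lambda}\le T^{-2}$.

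A test can eliminate $h^\star$ only if $\hat Y_s=-h^\star(X_s)$ throughout its block. Then $\bar G\le0$, so on $\mathcal G$ we have $G<b$ and the block is retired instead.

On $\mathcal G$, every retired block has $\bar G<4b=4\gamma_0L$. The retired blocks are disjoint, so
$$\sum_{s\in\Delta}|\eta(X_s)|\le4\gamma_0|\Delta|+2\sum_{s\in\Delta}|\eta(X_s)|\,\mathbf 1\{\hat Y_s\ne h^\star(X_s)\}.$$
Using $|\eta|\ge5\gamma_0-5\gamma_0\mathbf 1\{|\eta|\le5\gamma_0\}$ on the left gives
$$|\Delta|\le\sum_{s\in\mathcal A}\mathbf 1\{U_s<p_0\}\Big(5\cdot\mathbf 1\{|\eta(X_s)|\le5\gamma_0\}+\frac2{\gamma_0}|\eta(X_s)|\,\mathbf 1\{\hat Y_s\ne h^\star(X_s)\}\Big).$$
The variable $U_s$ is independent of $(V_s,X_s,\hat Y_s)$. Take expectations, and use Assumption 2 with $\gamma_0^\alpha=\epsilon_0$. ∎

Next we construct the scripts against which the algorithm competes.

**Lemma 9.** For each $j\le J$ there is a random script $f^j$ of level $j$ with the following properties.

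(a) $f^j_t$ is determined by $X_1,\dots,X_{t-1}$.

(b) $f^j_t(X_s)=h^\star(X_s)$ for all $s\le\max\{\tau_j(t),\tau_{j+1}(t)\}$.

(c) $e_j:=\mathbb E\sum_{t=1}^T\mathbf 1\{f^j_t(X_t)\ne h^\star(X_t)\}\lesssim\epsilon_jT+\Lambda K_j\log T$.

*Proof.* Partition $\mathbb D$ into at most $K_j$ cells of diameter at most $\epsilon_j$. Among $0,\dots,T-1$, refresh at all multiples of $\ell_j$ or $\ell_{j+1}$, and at the 1st, 2nd, 4th, 8th, … round of each cell. These times are deterministic, and their number is at most
$$2K_j+2^{m+1}K_j+K_j\log_2(2T)\le k_j.$$
At each refresh time $\tau$, choose the first listed classifier that agrees with $h^\star$ on $X_1,\dots,X_\tau$. This gives (a) and (b).

Let $t$ be the $n$-th round of its cell, and let $\tau$ be the last refresh time smaller than $t$. If $n\ge2$, at least $n/2$ rounds of this cell occur by time $\tau$. By Lemma 6, except with probability $T^{-4}$,
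$$D_t(f^j_t\ne h^\star)\le\epsilon_j+\frac2n\,\mu_\tau(f^j_t\ne h^\star)\le\epsilon_j+\frac{32\Lambda}n.$$
The final bound also holds trivially for $n=1$. Since $X_t$ is independent of $f^j_t$, summing over the rounds of each cell gives (c). ∎

The last two lemmas justify the debiasing strategy. The first bounds the total deficit of the log.

**Lemma 10.** Let $m>1$ and $j\le J$. There are deterministic measures $\xi_t$ such that
$$D_t\le\frac{\mu_{\tau_j(t)}}{\ell_j}+\xi_t\quad\text{for all }t,\qquad\sum_{t=1}^T\|\xi_t\|\lesssim\epsilon_jT.$$

*Proof.* Let $n\ge0$ be the smallest integer with $2^{-n}\le\epsilon_j$. For $0\le i\le n$, Assumption 1 gives a $2^{-i}$-net $\mathcal N_i\subseteq\mathbb D$ of size at most $N2^{im}$. For $i\ge1$, assign to each $P\in\mathcal N_i$ a parent $P^-\in\mathcal N_{i-1}$ at distance at most $2^{1-i}$. Define
$$\nu=\sum_{P\in\mathcal N_0}P+\sum_{i=1}^n\sum_{P\in\mathcal N_i}(P-P^-)_+.$$
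Following parents shows that $P\le\nu$ for every $P\in\mathcal N_n$. Hence $\|(D_t-\nu)_+\|\le\epsilon_j$. Since $m>1$,
$$\|\nu\|\le N+2N\sum_{i=1}^n2^{i(m-1)}\lesssim N\epsilon_j^{1-m}=K_j\epsilon_j.$$

Let $\varphi_t\in[0,1]$ be the density of $\min\{D_t,\nu\}$ with respect to $\nu$, and let $\Phi_\tau=\sum_{s\le\tau}\varphi_s$. Then $\Phi_\tau\nu\le\mu_\tau$. Set
$$\xi_t=(D_t-\nu)_++\varphi_t\mathbf 1\{\Phi_{\tau_j(t)}<\ell_j\}\,\nu.$$
Wherever $\Phi_{\tau_j(t)}\ge\ell_j$, we have $\varphi_t\le\Phi_{\tau_j(t)}/\ell_j$. This proves the domination.

Fix $x$, and let $t$ be the last round with $\Phi_{\tau_j(t)}(x)<\ell_j$. Since $t-\tau_j(t)\le\ell_j$,
$$\sum_{s=1}^T\varphi_s(x)\mathbf 1\{\Phi_{\tau_j(s)}(x)<\ell_j\}\le\Phi_t(x)\le2\ell_j.$$
Therefore $\sum_t\|\xi_t\|\le\epsilon_jT+2\ell_j\|\nu\|$. The claim follows from $\ell_j\le2T/K_j$. ∎

**Lemma 11.** If $m>1$ and $1\le j\le J$, then
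$$\mathbb E\sum_{t=1}^T\min\{u_{t,j},\gamma_j\}\lesssim\Lambda\rho T.$$

*Proof.* Write $u_{t,j}=u(X_t)$, where the function $u$ is determined before round $t$. It is an average of indicators of sets $\{h\ne h'\}$, where $h$ and $h'$ agree on $X_1,\dots,X_{\tau_j(t)}$. Experts whose advice is forced to zero contribute the empty set.

By Lemma 6, $\int u\,d\mu_{\tau_j(t)}\le16\Lambda$ except with probability $T^{-4}$. Lemma 10 then gives
$$\mathbb E\min\{u_{t,j},\gamma_j\}\le\frac{16\Lambda}{\ell_j}+\gamma_j\|\xi_t\|+T^{-4}.$$
Sum over $t$, and use $T/\ell_j\le K_j\le\rho T$ and $\gamma_j\epsilon_j=\rho$. ∎

## D Proof of the Regret Bound

*Proof of Theorem 1.* On $\mathcal G$, inactive rounds have no regret. Hence $R_T\le R_{\mathcal A}+1$. Since $\rho T\ge1$, it suffices to prove
$$R_{\mathcal A}\lesssim\Lambda\rho T\log^2T.\tag{3}$$

In this proof, sums over $t$ run over active rounds. Write
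$$h^\star_t=h^\star(X_t),\qquad \delta_t=\frac{1-h^\star_t\,\mathrm{clip}(a_t)}2,\qquad \psi_t=\mathbb E_t\big[Y_t\mathbf 1\{Y_ta_t<1\}\big].$$
Then $\delta_t$ is the conditional probability that $\hat Y_t\ne h^\star_t$. Also $|\psi_t|\le1$, $\mathbb E_t\hat\psi_t=\psi_t$ and $\mathbb E_t\hat\psi_t^2\le1/q_t$.

*Linearization.* The function $a\mapsto(1-Y_ta)_+$ is convex and is at least $1-Y_t\,\mathrm{clip}(a)$. Its subgradient inequality at $a_t$ gives
$$Y_t\big(h^\star_t-\mathrm{clip}(a_t)\big)\le Y_t\mathbf 1\{Y_ta_t<1\}(h^\star_t-a_t).$$
Taking conditional expectations, $2|\eta(X_t)|\delta_t\le\psi_t(h^\star_t-a_t)$.

Let $g^0=f^0$, and let $g^j=(f^j,f^{j-1})$ for $j\ge1$. By Lemma 9(b), $f^j_t$ and $f^{j-1}_t$ agree on $X_1,\dots,X_{\tau_j(t)}$. The advice therefore telescopes: $\sum_jg^j_t=f^J_t(X_t)$. Consequently,
$$2R_{\mathcal A}\le2e_J+\sum_{j=0}^J\Gamma_j,\qquad\text{where }\ \Gamma_j=\mathbb E\sum_t\psi_t\big(g^j_t-\langle g_t\rangle_{t,j}\big).\tag{4}$$

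The experts $g^j$ are random. However, Fact 4 holds pathwise for all experts at once, and $g^j_t$ is determined by $X_1,\dots,X_t$. We may therefore apply Fact 4 to $g^j$ and take conditional expectations term by term. Its hypothesis holds because all rewards used below are at most $2/p_j$.

*Level $0$.* Subtracting $\hat\psi_th^\star_t$ from all rewards does not change the normalized weights. Let $v_t=\langle\mathbf 1\{g_t\ne h^\star_t\}\rangle_{t,0}$. The shifted rewards $r$ satisfy $\mathbb E_t\langle r^2\rangle_{t,0}\le4v_t/p_0$, so
$$\Gamma_0\le\frac{\ln|\mathcal E_0|}{\beta_0}+\frac{\gamma_0}5\,\mathbb E\sum_tv_t.\tag{5}$$
We claim that
$$v_t\le\delta_t+\sum_{j=1}^Ju_{t,j}.\tag{6}$$
If $h^\star_ta_t<-1$, then $\delta_t=1$ and (6) is immediate. Otherwise $(1-h^\star_ta_t)/2\le\delta_t$. In this case (6) follows from $v_t=(1-h^\star_t\langle g_t\rangle_{t,0})/2$ and $|\langle g_t\rangle_{t,j}|\le2u_{t,j}$.

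*Levels $j\ge1$.* In both cases of the update,
$$\mathbb E_t\,r_{t,j}(g^j)\ge\psi_tg^j_t-\gamma_j\mathbf 1\{g^j_t\ne0\}.$$
If $q_t\ge p_j$, then $\mathbb E_t\langle r_{t,j}^2\rangle_{t,j}\le(8/p_j+2)u_{t,j}\le10u_{t,j}/p_j$. Hence
$$\mathbb E_t\big[\langle r_{t,j}\rangle_{t,j}+\beta_j\langle r_{t,j}^2\rangle_{t,j}\big]\le\psi_t\langle g_t\rangle_{t,j}-\frac{\gamma_j}2u_{t,j}.$$
If $q_t<p_j$, the left side equals $(2+4\beta_j)u_{t,j}$, which exceeds the right side by at most $5u_{t,j}$.

Let $o_j=\mathbb E\sum_tu_{t,j}\mathbf 1\{q_t<p_j\}$. If $g^j_t\ne0$, then $f^j_t$ or $f^{j-1}_t$ differs from $h^\star$ at $X_t$. Fact 4 thus yields
$$\Gamma_j\le\frac{\ln|\mathcal E_j|}{\beta_j}+\gamma_j(e_j+e_{j-1})+5o_j-\frac{\gamma_j}2\,\mathbb E\sum_tu_{t,j}.\tag{7}$$

*Combining the levels.* Since $\gamma_j\ge\gamma_0$, the negative terms in (7) absorb the terms $u_{t,j}$ that enter (5) through (6). By Assumption 2,
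$$\gamma_0\,\mathbb E\sum_t\delta_t\le R_{\mathcal A}+c_0\gamma_0^{1+\alpha}T=R_{\mathcal A}+c_0\rho T.$$
Substituting in (4),
$$\frac95R_{\mathcal A}\le\frac{c_0\rho T}5+2e_J+\sum_{j=0}^J\frac{\ln|\mathcal E_j|}{\beta_j}+\sum_{j=1}^J\big(\gamma_j(e_j+e_{j-1})+5o_j\big).$$

If $m\le1$, then $o_j=0$ by Fact 5(a). If $m>1$, then $q_t<p_j$ implies $u_{t,j}<\gamma_j$, so $o_j\lesssim\Lambda\rho T$ by Lemma 11. By Fact 5 and Lemma 9(c), every other term is $\lesssim\Lambda\rho T\log T$. There are $O(\log T)$ terms, which proves (3). ∎

## E Proof of Label Complexity

*Proof of Theorem 2.* Steps 5 and 7 give
$$Q_T\le2p_0\,\mathbb E|\mathcal A|+\sum_{1\le j\le J:\ p_j>p_0}p_j\,\mathbb E\sum_{t=1}^T\mathbf 1\{u_{t,j}\ge\gamma_j\}.\tag{8}$$

*Queries above the base rate.* The sum over $j$ is empty if $m\le1$. If $m>1$, Lemma 11 bounds its $j$-th term by a constant times $p_j\Lambda\rho T/\gamma_j=\Lambda K_j/(2\gamma_j^2)$. By Fact 5(c), the sum is
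$$\lesssim\Lambda N\Big(\rho^{-\frac{2+m\alpha}{1+\alpha}}+\rho^{-m}\Big)\log T.\tag{9}$$

*Queries at the base rate.* Let $I$ be the set of audit rounds. Since $X_t$, $U_t$ and $V_t$ are independent,
$$p_0\,\mathbb E|\mathcal A|=\mathbb E\sum_{t\in I}D_t(\mathrm{DIS}(V_t)).\tag{10}$$

Partition $\mathbb D$ into at most $K_0$ cells of diameter at most $\epsilon_0$. For $t\in I$, let $I_t$ be the set of earlier audit rounds in the same cell. Let $\Delta_t$ be the set of all indices in that cell that are ever retired.

The sets $I_t$ depend only on $U_1,\dots,U_T$, which are independent of the instances. Lemma 6 therefore holds for all of them except with probability $T^{-3}$. Assume that it does, and that $\mathcal G$ holds. The remaining event contributes at most $1$ to (10).

Let $h\in V_t$, and suppose $h(X_s)\ne h^\star(X_s)$ for some $s\in I_t$. Both classifiers belong to $V_s$, so round $s$ was active and entered the pool. One of the two classifiers differs from $\hat Y_s$ at $X_s$.

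No block is testable at the start of round $t$. Hence each of $h$ and $h^\star$ differs from the predictions on fewer than $L$ indices of the current pool. It follows that
$$|\{s\in I_t:h(X_s)\ne h^\star(X_s)\}|\le2L+|\Delta_t|.$$
Combine this with Lemma 6, the diameter of the cell, and $\Lambda\le L$. We get
$$D_t(h\ne h^\star)\le\epsilon_0+\frac{64L+16|\Delta_t|}{|I_t|+1}.$$
This also holds when $I_t$ is empty, because the right side then exceeds $1$.

By the definition of $\theta=\theta(\epsilon_0)$, the mass $D_t(\mathrm{DIS}(V_t))$ is at most $\theta$ times this bound. Summing within each cell,
$$\sum_{t\in I}D_t(\mathrm{DIS}(V_t))\le\theta\Big(\epsilon_0|I|+(1+\ln T)\big(64LK_0+16|\Delta|\big)\Big).$$

We have $\epsilon_0\,\mathbb E|I|=p_0\epsilon_0T=K_0/(2\gamma_0^2)$ and $LK_0\lesssim\Lambda^2K_0/\gamma_0^2$. Lemma 8 and (3) give
$$\mathbb E\big[|\Delta|\mathbf 1_{\mathcal G}\big]\lesssim\frac{\Lambda K_0}{\gamma_0^2}\log^2T.$$
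Therefore $p_0\,\mathbb E|\mathcal A|\lesssim\theta d^2(K_0/\gamma_0^2)\log^4T$. Together with (8), (9) and Fact 5(c), this proves the theorem. ∎

## F Proof of the Lower Bound

**Lemma 12.** Let $\mathcal H$ have infinite Littlestone dimension, and let $0<\gamma\le1/2$ and $0<\epsilon\le\gamma^\alpha$. Suppose a learner has $Q_T\le Q$ on every problem considered in Theorem 3, and
$$\min\{Q,\epsilon T\}\le\frac{N\epsilon^{-m}}{12\gamma^2}.$$
Then $R_T\ge\gamma\epsilon T/8$ on one of these problems.

*Proof.* Let $K=\min\{T,\lfloor N\epsilon^{-m}\rfloor\}$. Since the Littlestone dimension is infinite, there is a complete binary tree of instances, of depth $K+1$, in which every path is realized by a classifier in $\mathcal H$. The instances on any one path are distinct.

Let $z_0$ be the root, and draw independent uniform signs $\sigma_1,\dots,\sigma_K$. Follow the edges $+1,\sigma_1,\dots,\sigma_K$, visiting $z_0,z_1,\dots,z_K$. The point $z_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Let $h^\star$ realize this path. Set $\eta(z_i)=\gamma\sigma_i$ for $i\ge1$, and $\eta=h^\star$ elsewhere.

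Divide the rounds into $K$ phases of length $\lfloor T/K\rfloor$. In phase $i$, the instance is $z_i$ with probability $\epsilon$, and $z_0$ otherwise. Any leftover rounds use the last distribution.

These $K$ distributions have diameter at most $\epsilon$, and $K\le N\epsilon^{-m}$, so Assumption 1 holds. Assumption 2 holds because $\epsilon\le\gamma^\alpha$. Each distribution has two atoms, so $\theta(r)\le2$ for all $r>0$.

If $K=T$, each phase has a single round, whose prediction is independent of the sign of that phase. The average regret is then at least $\gamma\epsilon T/2$. So assume $K=\lfloor N\epsilon^{-m}\rfloor\ge N\epsilon^{-m}/2$.

Let $n_i$ be the number of queries at $z_i$ in phase $i$. By hypothesis,
$$\sum_{i=1}^K\mathbb E\,n_i\le\min\{Q,\epsilon T\}\le\frac K{6\gamma^2}.$$

Condition on $\sigma_1,\dots,\sigma_{i-1}$. Let $P_+$ and $P_-$ be the laws of the learner's history through phase $i$ under the two values of $\sigma_i$. They differ only through queries at $z_i$. Each such query contributes $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ to the KL divergence in either direction. Apply the chain rule and Pinsker's inequality in both directions, and average. The total variation distance $\mathrm{TV}_i$ between $P_+$ and $P_-$ then satisfies
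$$\mathrm{TV}_i^2\le\tfrac32\gamma^2\,\mathbb E[n_i\mid\sigma_1,\dots,\sigma_{i-1}].$$
By Jensen's inequality, $\frac1K\sum_i\mathbb E\,\mathrm{TV}_i\le1/2$.

In each round of phase $i$, the event $X_t=z_i$ is independent of $\sigma_i$ and of the earlier history. On this event, the prediction differs from $\sigma_i$ with probability at least $(1-\mathrm{TV}_i)/2$, and such an error costs $\gamma$. The average regret is therefore at least
$$\frac{\gamma\epsilon}2\Big\lfloor\frac TK\Big\rfloor\sum_{i=1}^K(1-\mathbb E\,\mathrm{TV}_i)\ge\frac{\gamma\epsilon T}8.$$
Some choice of the signs attains at least this average. ∎

*Proof of Theorem 3.* Suppose $(\gamma,\epsilon)$ is admissible in Lemma 12 and $\gamma\epsilon=9\rho$. The learner's regret is always below $\gamma\epsilon T/8$, so both $Q$ and $\epsilon T$ must exceed $N\epsilon^{-m}/(12\gamma^2)$. Since $\rho\le2^{-\alpha}/18$, both of the following choices are admissible.

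Taking $\gamma=(9\rho)^{1/(1+\alpha)}$ and $\epsilon=\gamma^\alpha$ gives
$$Q>\frac N{12}(9\rho)^{-\frac{2+m\alpha}{1+\alpha}},\qquad T>\frac N{12}(9\rho)^{-\frac{2+\alpha+m\alpha}{1+\alpha}}.$$
Taking $\gamma=1/2$ and $\epsilon=18\rho$ gives
$$Q>\frac N3(18\rho)^{-m},\qquad T>\frac N3(18\rho)^{-(m+1)}.$$
The two bounds on $T$ imply $\rho\ge c\rho_T$. Averaging the two bounds on $Q$ gives the stated label complexity. ∎
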